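# Optimal Rates of Two-Dimensional Deep Convolutional Neural Networks: Additive Ridge Functions on Images

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation theory of deep convolutional neural networks with one channel rests on factoring univariate polynomials, a tool that is not available for images. In this paper, we study two-dimensional ReLU networks with one channel, $3\times3$ filters and one scalar bias per layer, without pooling, strides or fully connected layers. For additive ridge functions of $D$ pixels with $\alpha$-Hölder components, the number of bounded parameters needed for accuracy $\varepsilon$ has the exact order $\sqrt{D\log(1/\varepsilon)+\varepsilon^{-1/\alpha}}$. At fixed accuracy this is $\sqrt D$, whereas every network without weight sharing needs order $D$. Least squares over these networks has mean squared error $O\big(n^{-2\alpha/(2\alpha+1)}+\frac Dn\log(e+\frac nD)\big)$. We also prove that one channel exactly reproduces any fixed number of channels, and that the largest possible saving over fully connected ReLU networks is cubic.

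## 1 Introduction

Convolutional neural networks owe their reputation to images, but their approximation theory is most developed for vectors. Zhou (2020a) observed that a long one-dimensional filter factors into short ones, and deduced that deep networks with one channel are universal. With downsampling, such networks reproduce fully connected networks with the same order of parameters (Zhou, 2020b). Rates for smooth functions were obtained by Yang and Zhou (2023), Lin (2023) and, with several channels, Yang et al. (2024). For additive ridge functions $\sum_{j=1}^m g_j(\xi_j\cdot x)$, Fang et al. (2020) reached accuracy $\varepsilon$ in input dimension $D$ with $O(D+\varepsilon^{-1/\alpha})$ parameters. Fang and Cheng (2023) proved that the resulting estimator is minimax optimal up to a logarithm.

Fang and Cheng point out that a two-layer fully connected network matches this parameter count. They close by asking when convolution approximates better than full connections, and by calling for a theory of two-dimensional convolution that covers smoothness classes and exhibits an advantage in classification.

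The obstacle in two dimensions is that a generic polynomial in two variables does not factor. The closest works therefore use several channels (Petersen and Voigtlaender, 2020; He et al., 2021; Li et al., 2022; Fang et al., 2025). In a shift-invariant setting, one channel is even known not to be universal (Lin et al., 2022). Advantages of convolution in sample complexity have been proved by Li et al. (2021), Wang and Wu (2023) and Lahoti et al. (2024). Those results concern targets with spatial structure and training algorithms with a symmetry.

Here the directions $\xi_j$ are arbitrary, with no locality, sparsity or translation invariance. We find that two-dimensional convolution still has a polynomial advantage. The reason is that a network of depth $J$ sees about $J^2$ pixels and can store about $J^2$ bits in its parameters. We show that it can deliver these bits to the pixels that need them, even with a single channel.

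Our contributions are the following.

- We determine the depth needed for additive ridge functions up to a constant factor, jointly in image size and accuracy (Theorems 3.1 and 3.8). At fixed accuracy, the number of parameters has the order of the side length of the image.
- We prove that one channel with scalar biases exactly reproduces a network with any fixed number of channels (Corollary 3.4). We also obtain the optimal exponent for Sobolev functions (Corollary 3.5).
- We bound the mean squared error by a nonparametric term with no logarithm plus a term that is nearly linear in $D$ (Theorem 3.7).
- We prove a quadratic separation from networks without weight sharing on additive ridge functions, and a best possible cubic separation on a classification problem (Theorem 3.9).

Several ingredients are borrowed. Storing many bits in one weight goes back to Bartlett et al. (1998), and underlies the square-root savings of Yarotsky (2018), Vardi et al. (2022) and Siegel (2023). We use a Cantor encoding, as do Siegelmann and Sontag (1995), and code Hölder functions by increments, as do Kolmogorov and Tikhomirov (1959). Placing a matrix inside a long filter is an idea of Zhou (2020b). Ou and Bölcskei (2024) removed the logarithm in univariate Lipschitz regression by matching approximation and covering bounds. The new steps are the simulation in Lemma 3.2, the parallel decoding in Lemma 3.3, and the use of locality in Lemma 3.6(b).

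## 2 Problem setting

An *array* is a function on $\mathbb Z^2$. We write $Q_s=\{0,\dots,s-1\}^2$, $e_1=(1,0)$, $e_2=(0,1)$, $\mathbf 1=(1,1)$, and $\delta_v$ for the indicator of $v\in\mathbb Z^2$. An image is an array $x$ supported in $Q_d$, so it has $D=d^2$ pixels. Convolution is $(w*u)(p)=\sum_qw(q)u(p-q)$, and $\sigma(t)=\max\{t,0\}$.

As in the one-dimensional theory, the domain grows with each convolution. Let $\Lambda_j=\{-j,\dots,d-1+j\}^2$. Given filters $w^{(j)}$ supported in $\{-1,0,1\}^2$ and numbers $b^{(j)}$, put $h^{(0)}=x$ and

$$
h^{(j)}(p)=\begin{cases}\sigma\big((w^{(j)}*h^{(j-1)})(p)-b^{(j)}\big),&p\in\Lambda_j,\\0,&p\notin\Lambda_j.\end{cases}\tag{1}
$$

The output is read from one pixel. For $J\ge1$ and $1\le B\le\infty$, the hypothesis space is

$$
\mathcal H_{J,B}=\big\{x\mapsto a\,h^{(J)}(0)+a_0:\ \|w^{(j)}\|_\infty,\ |b^{(j)}|,\ |a|,\ |a_0|\le B\big\}.
$$

It has $10J+2$ parameters in total. Appending an identity layer shows that $\mathcal H_{J,B}\subset\mathcal H_{J+1,B}$.

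A network with $c$ channels is defined by (1) with $h^{(j)}(p),b^{(j)}\in\mathbb R^c$ for $j\ge1$, matrix-valued filters, and an output that is affine in $h^{(J)}(0)$.

### 2.1 Statistical learning framework

Let $\mathcal X$ be the set of images with $\|x\|_2\le1$. For functions of $x$, $\|\cdot\|_\infty$ denotes the supremum over $\mathcal X$. We observe $n$ independent pairs $(x_i,y_i)$ from a distribution $\rho$ on $\mathcal X\times[-M,M]$, with regression function $f_\rho(x)=\mathbb E[y\mid x]$. The estimator is $\pi_M\hat f$, where $\pi_M$ truncates to $[-M,M]$ and

$$
\hat f\in\arg\min_{h\in\mathcal H_{J,B}}\frac1n\sum_{i=1}^n(h(x_i)-y_i)^2 .
$$

Its error is measured in the $L^2$ norm $\|\cdot\|_{\rho_{\mathcal X}}$ of the marginal distribution of $x$.

### 2.2 Additive ridge functions

Fix $m\in\mathbb N$ and $0<\alpha\le1$. We use the class of Fang and Cheng (2023), with its bounds normalized to one:

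$$
\Theta=\Big\{\sum_{j=1}^mg_j(\xi_j\cdot x):\ \|\xi_j\|_2\le1,\ \ |g_j(t)|\le1,\ \ |g_j(t)-g_j(t')|\le|t-t'|^\alpha\text{ on }[-1,1]\Big\}.
$$

The quantity that governs our results is

$$
\Phi(d,\varepsilon)=\big(D\log(1/\varepsilon)+\varepsilon^{-1/\alpha}\big)^{1/2}.
$$

No constant below depends on $d$, $\varepsilon$, $n$ or the target function.

## 3 Main results

### 3.1 Approximation by two-dimensional convolutional networks

**Theorem 3.1.** *There are constants $B_0=B_0(m)$ and $C_0=C_0(m,\alpha)$ such that, for all $d\ge1$, $0<\varepsilon\le1/2$ and $J\ge C_0\Phi(d,\varepsilon)$,*

$$
\sup_{f\in\Theta}\ \min_{h\in\mathcal H_{J,B_0}}\|f-h\|_\infty\le\varepsilon .
$$

The proof passes through an intermediate model. A *program* with $c$ registers acts on a state $y=(y_1,\dots,y_c)$ of $c$ arrays. Each *instruction* updates all pixels at once by

$$
y(p)\leftarrow\sigma\big(Ay(p)+A'y(p-q)-b\big),\qquad p\in\mathbb Z^2,\tag{2}
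$$

with its own $A,A'\in\mathbb R^{c\times c}$, $b\in\mathbb R^c$ and $q\in\{-1,0,1\}^2$. Initially $y_1=(x+1)/2$ on $Q_d$ and $y_1=0$ elsewhere, $y_2=\delta_0$, and the other registers vanish. The output is the final value of $y_1(0)$. A program is *admissible* on a set of images in $[-1,1]^{Q_d}$ if all its registers remain in $[0,1]$ for these images.

The first lemma removes the need to factor bivariate polynomials.

**Lemma 3.2.** *For each $c$ there is a constant $C_1(c)$ with the following property. If a program with $c$ registers and $L$ instructions is admissible on a set of images, then its output agrees on that set with a function in $\mathcal H_{J,B}$, where $J\le C_1(d+L)$. The bound $B$ depends only on $c$ and on the largest absolute value of a coefficient of the program.*

The second lemma evaluates an inner product in about the square root of the number of bits in its coefficients, however unevenly the bits are spread over the image.

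**Lemma 3.3.** *Suppose that one register holds an array $X$ and another holds $\delta_0$. For $p\in Q_s$, let $k_p$ and $\ell_p\ge1$ be fixed integers with $|k_p|<2^{\ell_p}$, and put*

$$
T=\Big\lceil\Big(\sum_p\ell_p\Big)^{1/2}\Big\rceil+\max_p\ell_p .
$$

*Let $|\lambda|\le1$ and $\mu\in\mathbb R$ be such that $t=\lambda\sum_pk_pX(p)+\mu$ lies in $[0,1]$ for all inputs considered. Then $O(T)$ admissible instructions write $t\delta_0$ into a register and preserve the two given registers. The implied constant, the number of auxiliary registers and the bound on the coefficients are absolute.*

These lemmas have two further consequences.

**Corollary 3.4.** *Every function computed on $[-1,1]^{Q_d}$ by a network with $c$ channels and $L$ layers belongs to $\mathcal H_{J,\infty}$ for some $J\le C(c)(d+L)$.*

**Corollary 3.5.** *Let $m,\nu\in\mathbb N$ and $f(x)=g(\xi_1\cdot x,\dots,\xi_m\cdot x)$, where $\|\xi_j\|_2\le1$ and $\|g\|_{W^\nu_\infty([-1,1]^m)}\le1$. For $0<\varepsilon\le1/2$, there is $h\in\mathcal H_{J,\infty}$ with $\|f-h\|_\infty\le\varepsilon$ and*

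$$
J\le C(m,\nu)\Big(d\sqrt{\log(1/\varepsilon)}+\varepsilon^{-m/(2\nu)}\Big).
$$

*If $m\le D$, the exponent $m/(2\nu)$ cannot be lowered.*

For a fixed image size, the choice $m=D$ gives the rate $J^{-2\nu/D}$ for Sobolev functions of the whole image.

### 3.2 Covering number and VC dimension

Let $\mathcal N(\eta,\mathcal H)$ be the smallest size of an $\eta$-net of $\mathcal H$ in $\|\cdot\|_\infty$.

**Lemma 3.6.**

*(a) For $B<\infty$ and $0<\eta\le1$,*

$$
\log\mathcal N(\eta,\mathcal H_{J,B})\le C(B)\,J\big(J+\log(1/\eta)\big).
$$

*(b) For $J\ge2$, the sets $\{h>0\}$ with $h\in\mathcal H_{J,\infty}$ have VC dimension at most $CJ^2(\log J)^{2/3}$.*

Neither bound involves the image size. The layer-by-layer count of Bartlett et al. (2019) would give $J^2\log J$ in (b). The improvement comes from the small support of the filters.

### 3.3 Mean squared error

**Theorem 3.7.** *Let $\varepsilon_n=\min\{1/2,\max\{n^{-\alpha/(2\alpha+1)},\sqrt{D/n}\}\}$, $J=\lceil C_0\Phi(d,\varepsilon_n)\rceil$ and $B=B_0$. If $f_\rho\in\Theta$, then*

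$$
\mathbb E\|\pi_M\hat f-f_\rho\|_{\rho_{\mathcal X}}^2\le C(m,\alpha,M)\Big(n^{-\frac{2\alpha}{2\alpha+1}}+\frac Dn\log\Big(e+\frac nD\Big)\Big).
$$

**Remark.** For $M\ge4m$, the first term is the minimax lower bound of Fang and Cheng (2023). The estimator is therefore minimax optimal up to a constant whenever $D\log n\le n^{1/(2\alpha+1)}$. Their upper bound has an additional factor $\log n$, a constant polynomial in $D$, and a weight bound that depends on the unknown directions.

*Proof of Theorem 3.7.* For $|f|\le M$, let $Z_f=(f(x)-y)^2-(f_\rho(x)-y)^2$, and let $\bar Z_f$ be its sample mean. Then

$$
\mathbb EZ_f=\|f-f_\rho\|^2_{\rho_{\mathcal X}},\qquad |Z_f|\le4M^2,\qquad \mathbb EZ_f^2\le16M^2\,\mathbb EZ_f .
$$

Bernstein's inequality, applied to the deviation $(\mathbb EZ_f+t)/2$, gives

$$
\mathbb P\{\mathbb EZ_f-2\bar Z_f>t\}\le\exp\big(-nt/(140M^2)\big),\qquad t>0.
$$

Take a union bound over the truncations of a $(1/n)$-net and integrate in $t$. Since $|Z_f-Z_{f'}|\le4M\|f-f'\|_\infty$, we obtain

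$$
\mathbb E\sup_{f\in\pi_M\mathcal H_{J,B}}(\mathbb EZ_f-2\bar Z_f)\le\frac{140M^2\big(1+\log\mathcal N(1/n,\mathcal H_{J,B})\big)+12M}{n}.
$$

The empirical risk of $\pi_M\hat f$ is at most that of $\hat f$, and hence at most that of the approximant in Theorem 3.1. Thus $\bar Z_{\pi_M\hat f}$ has expectation at most $\varepsilon_n^2$. By Lemma 3.6(a),

$$
\mathbb E\|\pi_M\hat f-f_\rho\|^2_{\rho_{\mathcal X}}\le2\varepsilon_n^2+C\,\frac{J^2+\log^2n}{n}.
$$

If $\varepsilon_n<1/2$, then $J^2+\log^2n\le C\big(D\log(e+n/D)+n^{1/(2\alpha+1)}\big)$, which proves the claim. If $\varepsilon_n=1/2$, the claim follows from the trivial bound $4M^2$. ∎

### 3.4 Lower bounds and comparison with other architectures

Theorem 3.1 is sharp in both $d$ and $\varepsilon$.

**Theorem 3.8.** *Let $0<\varepsilon\le1/36$, and suppose that every $f\in\Theta$ is within $\varepsilon$ of some $h\in\mathcal H_{J,B}$.*

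*(a) If $B<\infty$, then $J\ge c_0\,\Phi(d,\varepsilon)$ with $c_0=c_0(\alpha,B)>0$.*

*(b) If $B=\infty$, then $J\ge c_0\big(d+\varepsilon^{-1/(2\alpha)}(\log(1/\varepsilon))^{-1/3}\big)$ with $c_0=c_0(\alpha)>0$.*

Unbounded weights can therefore save at most a factor of order $\sqrt{\log(1/\varepsilon)}$. We next turn to other architectures.

**Theorem 3.9.**

*(a) Let $f(x)=\frac1{2d}\sum_px(p)$, which belongs to $\Theta$. If a function $F$ has the sign of $f$ wherever $|f|>1/4$ on $\mathcal X$, then $F$ depends on at least $3D/4$ pixels. This applies in particular if $\|F-f\|_\infty\le1/4$.*

*(b) There are absolute constants $C,B$ and, for every $d$, a function $h\in\mathcal H_{J,B}$ with $J\le Cd$ that has the following property. Every feedforward ReLU network that is positive on $\{x\in\mathcal X:h(x)=1\}$ and nonpositive on $\{x\in\mathcal X:h(x)=0\}$ has at least $d^3$ ReLU units.*

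By (a), a network without weight sharing needs $3D/4$ weights, whatever its depth, connectivity or activation. The one-dimensional network of Fang and Cheng (2023), with $J$ filters supported in $\{0,\dots,S\}$, depends on at most $m(JS+1)$ inputs. It therefore also needs order $D$ parameters, and their construction shows that this order suffices in both cases. For fixed $m$, $\alpha$ and $\varepsilon\le1/36$, we obtain the following comparison.

| Architecture | Order of parameters needed for $\Theta$ |
|---|---|
| ReLU network without weight sharing | $D$ |
| One-dimensional network of Fang and Cheng | $D$ |
| Two-dimensional network (1) | $\sqrt D$ |

Applying Theorem 3.1 to $\xi\cdot x/2$ shows that $O(\sqrt D)$ parameters also suffice to classify by an arbitrary halfspace with a fixed margin.

Part (a) is elementary, and the substance of the comparison lies in the upper bound. Part (b) shows that the advantage goes beyond the cost of reading the input. Its exponent is the largest possible, because only $O(J^3)$ units and connections of (1) influence the output.

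## 4 Conclusion and discussion

We have determined the size of the smallest single-channel two-dimensional network with bounded weights that approximates additive ridge functions. On this class, two-dimensional convolution needs quadratically fewer parameters than full connections, and least squares attains the nonparametric minimax rate without a logarithmic loss.

The saving is in parameters and not in bits. Some parameters in our construction carry order $J$ digits, and the packing argument behind Theorem 3.8 shows that this is unavoidable. We do not claim a smaller sample complexity than the best fully connected estimator, or that gradient methods find these networks. Two questions remain open: the sharp dependence on $m$, and whether unbounded weights change the order in Theorem 3.8(a).

## Appendix: Proof of Main Results

We use three elementary facts about programs.

*Formulas.* Consider a fixed formula built from affine maps, $\sigma$ and unit shifts of registers, with values in $[0,1]$. It can be assigned to a register with a bounded number of instructions and auxiliary registers. Indeed, each intermediate value of $\sigma$ is nonnegative and bounded, so it can be stored after scaling. Other registers are preserved because $\sigma(y)=y$ on $[0,1]$. Such formulas include maxima, minima and the product $\beta y=\sigma(y+\beta-1)$ for $\beta\in\{0,1\}$ and $y\in[0,1]$.

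*Reading.* The *tape* of a finite bit sequence $(\beta_i)_{i\ge1}$ is $z=\sum_i2\beta_i3^{-i}$. We have $z\le1/3$ if $\beta_1=0$, and $z\ge2/3$ if $\beta_1=1$. If every entry of a register $Z$ is a tape, then

$$
\beta\leftarrow\min\{\sigma(3Z-1),1\},\qquad Z\leftarrow3Z-2\beta
$$

reads and removes the first bit of every tape. An entry $0$ yields only zero bits.

*Writing.* Move a copy $O$ of $\delta_0$ along a lattice path by unit shifts, and execute $Z\leftarrow Z+zO$ where desired. This writes prescribed tapes along the path at a cost proportional to its length.

### Proof of Theorem 3.1

Let $K$ be the least power of $4$ with $K\ge(5m/\varepsilon)^{1/\alpha}$. Consider one term $g(\xi\cdot x)$.

**Step 1: the direction.** Round $dK\xi(p)$ towards zero to an integer $k_p$, and put $\tilde\xi(p)=k_p/(dK)$. Then $\|\tilde\xi\|_2\le1$ and $\|\xi-\tilde\xi\|_2\le1/K$.

Take $\ell_p=1+\lfloor\log_2(1+|k_p|)\rfloor$. Since $\|\xi\|_1\le d$, the mean of $|k_p|$ over $Q_d$ is at most $K$. By concavity of the logarithm,

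$$
\sum_p\ell_p\le D\big(1+\log_2(1+K)\big).
$$

Also $\max_p\ell_p\le1+\log_2(1+dK)$. Lemma 3.3, with $X=y_1$ and $\lambda=1/(dK)$, produces $t\delta_0$ for $t=(1+\tilde\xi\cdot x)/2\in[0,1]$. It uses $O(d\sqrt{\log K}+\log K)$ instructions.

**Step 2: the univariate function.** Put $\varphi(t)=g(2t-1)$, $\eta=2K^{-\alpha}$ and $z_i=\lfloor\varphi(i/K)/\eta\rfloor$ for $0\le i\le K$. On an interval of length $1/K$, $\varphi$ varies by at most $\eta$. Hence $|z_{i+1}-z_i|\le1$, and the piecewise linear interpolant

$$
\tilde\varphi(t)=\eta z_0+\eta\sum_{i=0}^{K-1}(z_{i+1}-z_i)\min\{\sigma(Kt-i),1\}
$$

satisfies $|\tilde\varphi-\varphi|\le2\eta$ and $|\tilde\varphi|\le2$ on $[0,1]$.

We evaluate this sum as an inner product on $Q_s$, where $s=\sqrt K$. Starting from $V=t\delta_0$, apply

- $V(p)\leftarrow\max\{V(p),V(p-e_1)-1/K\}$, $s-1$ times;
- $V(p)\leftarrow\max\{V(p),V(p-e_2)-1/s\}$, $s-1$ times;
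- $V\leftarrow\min\{2V,1\}$, $\log_2K$ times.

Now $V(p)=\min\{\sigma(Kt-p_1-sp_2),1\}$ on $Q_s$. Lemma 3.3, with $\ell_p=1$ and $\lambda=\eta/4$, produces $\frac14(\tilde\varphi(t)+2)\delta_0$. This step uses $O(\sqrt K)$ instructions.

**Step 3: the sum.** The error in one term is at most $2\eta+K^{-\alpha}=5K^{-\alpha}\le\varepsilon/m$. Treat the $m$ terms in turn, reusing the auxiliary registers, and accumulate the average of the results. If $y$ denotes this average at the origin, then $|4my-2m-f(x)|\le\varepsilon$.

The number of registers and the coefficients are bounded by absolute constants. The program has $O\big(m(d\sqrt{\log K}+\sqrt K)\big)\le C(m,\alpha)\Phi(d,\varepsilon)$ instructions. Lemma 3.2 completes the proof, with the map $y\mapsto4my-2m$ absorbed into $a$ and $a_0$. ∎

### Proof of Lemma 3.2

A *planar step* sends an array $u$ to $w*u-b$ or to $\sigma(w*u-b)$ on all of $\mathbb Z^2$, where $w$ is a $3\times3$ filter and $b\in\mathbb R$. Lemma A.1 expresses long horizontal, vertical and diagonal filters by planar steps. Lemma A.2 converts planar steps into layers (1).

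Increase $c$ by an absolute constant, to provide the auxiliary registers of Step 3. Put $r=c+1$ and $\gamma=1/(2r)$, and let $P$ be the least prime exceeding $2r^2$. We encode a state $y$ by the single array $E(y)$ with

$$
E(y)(Pp)=1,\qquad E(y)(Pp+i\mathbf 1)=\gamma y_i(p)\qquad(p\in\mathbb Z^2,\ 1\le i\le c),
$$

and $E(y)=0$ elsewhere. The entries on $P\mathbb Z^2$ are called markers.

**Step 1: one instruction.** Consider an instruction (2) that sends $y$ to $y'$. Convolve $E(y)$ with the horizontal filter $\delta_0+\gamma\delta_{(r+Pq_1,0)}$ and the vertical filter $\delta_0+\gamma\delta_{(0,r+Pq_2)}$.

The result $u$ is a sum of four scaled translates of $E(y)$. Two of them are supported where $v_1-v_2\equiv\pm r\pmod P$. The other two lie where $v_1\equiv v_2\pmod P$. At the points $Pp+a\mathbf 1$, $a=0,\dots,2r-1$, they give the values

$$
1,\ \gamma y_1(p),\dots,\gamma y_c(p),\ \gamma^2,\ \gamma^3y_1(p-q),\dots,\gamma^3y_c(p-q).
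$$

The four supports are disjoint, so $0\le u\le\gamma$ away from the markers.

The number $1$ and the coordinates of $\gamma(Ay(p)+A'y(p-q)-b)$ are fixed linear combinations of the displayed values. Apply Lemma A.3 with $I=\{0,\dots,2r-1\}$ and $I'=\{0,2r,\dots,2rc\}$. The differences are $2r^2$ consecutive integers, so they are distinct modulo $P$. We obtain the array with value $1$ at $Pp$, value $\gamma y_i'(p)$ at $Pp+2ri\mathbf 1$, and zeros elsewhere.

A second application, from $I'$ to $\{0,\dots,c\}$, moves these values back to their positions in $E(y')$. By Lemma A.1, the instruction costs $O(P)$ planar steps. Their coefficients and all intermediate arrays are bounded in terms of $c$ and the coefficients in (2).

**Step 2: loading the image.** Choose $s\in\{d+2,d+4\}$ not divisible by $P$. The first layer (1) computes $(x+2)/4$ on $\Lambda_1$. If $s=d+4$, a second layer adds $1/4$ on $\Lambda_2$. We obtain an $s\times s$ block $\bar x$ with entries in $[1/4,1]$, which we index by $Q_s$. Its central $d\times d$ part is $x/4+\kappa_0$, with $\kappa_0\in\{1/2,3/4\}$. Define

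$$
X(p)=\bar x(Pp\bmod s)\quad(p\in Q_s),\qquad X=0\text{ elsewhere}.
$$

For any integer $R\ge1$, we now produce an array that agrees with $E(4^{-s}X,0,\dots,0)$ on $[-R,R]^2$, using $O(R+Ps)$ layers and planar steps.

Put $G=2R+1$ and $\eta=\gamma4^{-s}$. Apply $G$ further layers (1). The first multiplies by $\eta$, the last adds $1$, and the others are identities. The result is the indicator of a square of side $s+2G$, plus $\eta\bar x$ at its center.

From here on we use planar steps. Shift the square to $[-S,0]^2$, where $S=s+2G-1$. Convolve with $\delta_0+\delta_{S\mathbf 1}$ and apply $t\mapsto\sigma(t-1)$. The two copies of the square meet only at the origin, so the result is

$$
u=\delta_0+\eta\bar x_-+\eta\bar x_+ .
$$

Here $\bar x_-$ and $\bar x_+$ are copies of $\bar x$ on $[-G-s+1,-G]^2$ and $[G,G+s-1]^2$. Note that $\|u\|_1\le3$.

Let $\chi(i)=\sqrt2$ for $i\equiv0\pmod P$, $\chi(i)=-1$ for $i\equiv1\pmod P$, and $\chi(i)=0$ otherwise. Define a one-dimensional filter by

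$$
U(i)=\chi(i)\ \ (|i|\le R),\qquad U(G+js)=1\ \ (1\le j\le P),\qquad U=0\text{ elsewhere}.
$$

Convolve $u$ with $U$ horizontally and then vertically. Both results are bounded by $6$. In either coordinate, the three parts of $u$ reach $[-R,R]$ as follows:

- $\delta_0$ reaches it only through the taps with $|i|\le R$;
- $\bar x_-$ reaches it only through the taps $G+js$;
- $\bar x_+$ does not reach it.

The value at $v\in[-R,R]^2$ is therefore $\chi(v_1)\chi(v_2)+\eta\tilde x(v)$, where $\tilde x(v)=\bar x((v-\mathbf 1)\bmod s)$ on $[1,Ps]^2$ and $\tilde x=0$ elsewhere.

The product $\chi(v_1)\chi(v_2)$ equals $2$ on $P\mathbb Z^2$, equals $1$ on $P\mathbb Z^2+\mathbf 1$, and is nonpositive elsewhere. Moreover, $\tilde x(Pp+\mathbf 1)=X(p)$. The map $t\mapsto\min\{\sigma(t-1),1\}$, which takes three planar steps, now gives the required array. By Lemma A.1, all coefficients and arrays in this step are bounded by an absolute constant.

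**Step 3: restoring the order of the pixels.** We give $O(s)$ instructions with bounded coefficients that turn $(4^{-s}X,0,\dots,0)$ into the initial state of a program.

Doubling $2s$ times gives $X$. The array $F=\min\{4X,1\}$ is the indicator of $Q_s$, and

$$
\sigma\big(F(p)-F(p-e_1)-F(p-e_2)\big)=\delta_0(p).
$$

Since $P$ is invertible modulo $s$, there is a map $\psi:\{0,\dots,d-1\}\to\{0,\dots,s-1\}$ with $X(\psi(i),\psi(j))=x(i,j)/4+\kappa_0$.

For $0\le i<d$, write at $(i,0)$ the tape whose only nonzero bit has index $\psi(i)-i+s$. Copy it to all $(i,j)$ with $0\le j<s$, by applying $Z(p)\leftarrow\max\{Z(p),Z(p-e_2)\}$ $s-1$ times. Shift $X$ by $se_1$ and set $Y=0$. Then repeat $2s$ times: shift $X$ by $-e_1$, read a bit $\beta$, and execute $Y\leftarrow Y+\beta X$.

In terms of the original $X$, we now have $Y(i,j)=X(\psi(i),j)$ for $0\le i<d$, and $Y=0$ for other $i$. The same procedure along the other axis gives the array equal to $x/4+\kappa_0$ on $Q_d$ and zero elsewhere. The map $t\mapsto\sigma(2t-2\kappa_0+1/2)$ turns it into the required $y_1$. Finally, clear the auxiliary registers.

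**Step 4: assembly.** By Step 1, the instructions of Step 3 followed by the given program take $O(P(s+L))$ planar steps. One more shift brings $\gamma y_1(0)$ from $\mathbf 1$ to the origin. Let $R$ be the total number of these steps, and use this $R$ in Step 2.

After $t$ of these steps, the actual array agrees on $[-R+t,R-t]^2$ with the array obtained from the exact code $E(4^{-s}X,0,\dots,0)$. Thus it is bounded there, and its final value at the origin is correct. Lemma A.2 gives a network of depth $O(R+Ps)\le C_1(c)(d+L)$, with the stated bound on the parameters. ∎

### Proof of Lemma 3.3

First suppose that all $k_p\ge0$. Note that $s\le T$. Put $N=2s+\max_p\ell_p\le3T$ and $\kappa=2^{-N}$, so that $\kappa\sum_p2^{\ell_p}\le1$. We will compute $\kappa\sum_pk_pX(p)$.

**Dividing the work.** Scan each row of $Q_s$ in the direction $e_1$. Close a segment when the sum of its $\ell_p$ reaches $T$, or when the row ends. Each segment has $\sum\ell_p\le2T$. The total number of segments is at most $s+\sum_p\ell_p/T\le2T$.

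Each segment receives one tape. If a row has $r$ segments, the tape of its $j$th segment is written in that row at first coordinate $j-r-1$. A path of length at most $s+4T$ visits all these positions, so writing takes $O(T)$ instructions.

**Rounds.** Set $V=\kappa X$ and $Y=0$. In one round, read three bits $\beta_1,\beta_2,\beta_3$ at every pixel and execute, in this order,

$$
Y\leftarrow Y+\beta_1V,\qquad V\leftarrow V+\beta_2V,
$$

$$
Z(p)\leftarrow(1-\beta_3(p))Z(p)+\beta_3(p-e_1)Z(p-e_1).
$$

The bits thus tell a tape whether to add, whether to double, and whether to move one pixel to the right.

A tape begins with as many triples $(0,0,1)$ as it needs to reach the first pixel of its segment. It then has $\ell_p$ triples for each pixel $p$ of the segment. In the triple numbered $i=0,\dots,\ell_p-1$:

- $\beta_1$ is the coefficient of $2^i$ in the binary expansion of $k_p$;
- $\beta_2=1$;
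- $\beta_3=1$ exactly when $i=\ell_p-1$ and $p$ is not the last pixel of the segment.

Two tapes never occupy the same pixel. While tape $j+1$ travels to its segment, it moves in every round, so tape $j$ cannot gain on it. Afterwards it stays in its own segment, which lies to the right of every position visited by tape $j$.

Travelling takes at most $2s$ rounds and changes neither $V$ nor $Y$. The work in a segment takes at most $2T$ rounds. When triple $i$ of pixel $p$ is read, $V(p)=\kappa2^iX(p)$. After $4T$ rounds, we therefore have $Y(p)=\kappa k_pX(p)$ on $Q_s$ and $Y=0$ elsewhere.

**Summing.** Starting from $S=0$, apply $S(p)\leftarrow Y(p)+S(p+e_1)$ $s$ times. Sum the result in the same way in the direction $e_2$, and multiply by $\delta_0$. This gives $\kappa\sum_pk_pX(p)\,\delta_0$. By the choice of $\kappa$, all registers have remained in $[0,1]$.

For signed coefficients, apply the procedure to their positive and negative parts, obtaining $S^+\delta_0$ and $S^-\delta_0$. Then $\kappa t=\lambda(S^+-S^-)+\kappa\mu$, which also shows that $|\kappa\mu|\le2$. One instruction forms $\kappa t\delta_0$, and $N$ doublings give $t\delta_0$. ∎

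### Proof of Corollaries 3.4 and 3.5

For Corollary 3.4, obtain the indicator $F$ of $\Lambda_0$ from $\delta_0$ by $O(d)$ maxima with shifted copies. Then $x=2y_1-F$ on all of $\mathbb Z^2$. For each layer, replace $F$ by the maximum of its nine shifts, which gives the indicator of the next $\Lambda_j$. Evaluate the $c$ channels, scale them into $[0,1]$, and multiply by $F$. The scaling is undone in the coefficients of the next layer. The number of registers, and the number of instructions per layer, depend only on $c$. Map the output affinely into $[0,1]$ and apply Lemma 3.2.

For Corollary 3.5, note that $g$ is Lipschitz. Step 1 in the proof of Theorem 3.1, with $K$ of order $1/\varepsilon$, computes the numbers $(1+\tilde\xi_j\cdot x)/2$ at the origin, and replacing $\xi_j$ by $\tilde\xi_j$ changes $f$ by at most $\varepsilon/2$. Now run the network of Lemma A.4, of depth $O(\varepsilon^{-m/(2\nu)})$, at every pixel. After scaling, each of its layers is an instruction with $A'=0$. Lemma 3.2 gives the upper bound.

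If $m\le D$, signed smooth bumps of height $2\varepsilon$ in $m$ of the pixels show that any approximating class shatters order $\varepsilon^{-m/\nu}$ points of $\mathcal X$. By Lemma 3.6(b), the exponent cannot be lowered. ∎

### Proof of Lemma 3.6

(a) By induction, $\|h^{(j)}\|_\infty\le(10B)^j$. Suppose that two parameter vectors differ by at most $\delta$ in each coordinate, and let $\Delta_j$ be the largest difference in layer $j$. Then

$$
\Delta_j\le9B\Delta_{j-1}+10\delta(10B)^{j-1},
$$

so $\Delta_j\le j(10B)^j\delta$. The outputs differ by at most $(20B)^{J+1}\delta$. A grid of mesh $\eta(20B)^{-J-1}$ in $[-B,B]^{10J+2}$ proves the bound.

(b) Suppose that $n$ images are shattered. At most $(2J+1)^2$ units in each layer influence the output, and we consider only those. Group the layers into blocks of at most $\tau$ consecutive layers.

Fix the activation pattern of all earlier blocks on all $n$ images. On the corresponding set of parameters, the inputs to the next block are fixed polynomials in the parameters. A unit of this block is influenced by at most $\tau(2\tau+1)^2\le9\tau^3$ other units of the block. On each image, its preactivation is therefore one of at most $2^{9\tau^3}$ polynomials of degree at most $J$, selected by the pattern of those units.

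The signs of all these candidate polynomials determine the pattern of the block, one layer after another. Apply Lemma A.5 to each block, and once more to the output. This gives

$$
2^n\le\Big(4e(J+1)\,nJ(2J+1)^2\,2^{9\tau^3}\Big)^{(10J+2)(\lceil J/\tau\rceil+1)}.
$$

With $\tau=\lceil(\log J)^{1/3}\rceil$, we obtain $n\le CJ^2\log(nJ)/\tau$. This first implies $\log n\le C\log J$, and then $n\le CJ^2(\log J)^{2/3}$. ∎

### Proof of Theorem 3.8

We exhibit two subsets of $\Theta$ whose elements are at mutual distance at least $3\varepsilon$.

First, the unit ball of $\mathbb R^D$ contains at least $(6\varepsilon)^{-D}\ge\varepsilon^{-D/2}$ points $\xi$ at mutual distance at least $6\varepsilon$. Take the corresponding functions $\xi\cdot x/2$.

Second, let $K=\lfloor(3\varepsilon)^{-1/\alpha}\rfloor$. Assign arbitrary values $\pm K^{-\alpha}/2$ to the points $1/K,\dots,K/K$, interpolate linearly, and extend by constants. The resulting function satisfies

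$$
|g(t)-g(t')|\le\min\{K^{1-\alpha}|t-t'|,K^{-\alpha}\}\le|t-t'|^\alpha .
$$

Take the $2^K$ functions $x\mapsto g(x(0))$.

(a) Distinct members of either family must be approximated by distinct members of an $(\varepsilon/4)$-net of $\mathcal H_{J,B}$. Lemma 3.6(a) gives $\Phi^2\le CJ(J+\log(1/\varepsilon))$. Since $\log(1/\varepsilon)\le C\varepsilon^{-1/(2\alpha)}\le C\Phi$, it follows that $J\ge c_0\Phi$.

(b) Since $K^{-\alpha}/2>\varepsilon$, the approximants of the second family shatter $K$ points. Lemma 3.6(b) gives $J\ge c_0\sqrt K(\log K)^{-1/3}$. Moreover, the output depends on at most $(J+1)^2$ pixels, so Theorem 3.9(a) gives $(J+1)^2\ge3D/4$. ∎

### Proof of Theorem 3.9

(a) Suppose that $F$ ignores a set $I$ of more than $D/4$ pixels. Let $x$ equal $|I|^{-1/2}$ on $I$ and zero elsewhere. Then $F(x)=F(-x)$, while

$$
f(x)=-f(-x)=\tfrac12\sqrt{|I|/D}>\tfrac14 .
$$

This contradicts the assumption on the sign of $F$.

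(b) We count linear regions, following Montúfar et al. (2014) and Telgarsky (2016). Let $\Delta$ be the $(d+1)$-fold iterate of $t\mapsto\min\{2t,2-2t\}$ on $[0,1]$. It equals $1$ at the odd multiples of $2^{-d-1}$ and $0$ at the even multiples. Put

$$
h(x)=\sigma\Big(\sum_{p\in Q_d}\Delta\big(\min\{d\,\sigma(x(p)),1\}\big)-D+1\Big).
$$

A program evaluates all summands at once in $O(d)$ instructions, splitting the factor $d$ into factors in $[1,2]$ and clipping after each. Lemma 3.3 gives their mean $t$ in $O(d)$ instructions. Then $h=D\,\sigma(t-1+1/D)$ takes $O(1+\log d)$ more. By Lemma 3.2, $h\in\mathcal H_{J,B}$ with $J\le Cd$.

Consider the $2^{dD}$ images for which every $d\,x(p)$ is an odd multiple of $2^{-d-1}$ in $[0,1]$. They lie in $\mathcal X$, and $h=1$ at each. The segment between any two contains a point at which one summand vanishes, and $h=0$ there.

A ReLU network with $U$ units has at most $2^U$ activation regions. Each region is convex, and the network is affine on it. If two of our images shared a region, the network would be positive on the whole segment between them, which is excluded. Hence $U\ge dD=d^3$. ∎

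## Auxiliary Lemmas

The first lemma is the factorization of Zhou (2020a), with control of the coefficients.

**Lemma A.1.** *Let $v\in\{e_1,e_2,\mathbf 1\}$ and $N\ge1$, and let $W$ be supported in $\{iv:|i|\le N\}$. Then $u\mapsto W*u$ is a composition of $O(N)$ linear planar steps with zero biases and coefficients bounded by $4\max\{1,\|W\|_\infty\}$. All intermediate arrays are bounded by $\max\{\|u\|_\infty,\|W*u\|_\infty\}$.*

*Proof.* Assume $W\ne0$. Write $Q(z)=\sum_iW(iv)z^{i+N}=\lambda\prod_jQ_j(z)$, where the $Q_j$ are real polynomials of degree one or two whose coefficient vectors have $\ell^1$ norm one.

The Mahler measure $\mathsf M$ is multiplicative and satisfies $2^{-\deg F}\|F\|_1\le\mathsf M(F)\le\|F\|_1$. Hence

$$
|\lambda|\le2^{2N}\|Q\|_1\le4^{2N}\|W\|_\infty .
$$

Each $z^{-1}Q_j(z)$ defines a $3\times3$ filter along $v$. Apply these filters, then $O(N)$ unit shifts to correct the position, and then the sign of $\lambda$. None of these steps increases the supremum norm. Finally, multiply $2N$ times by $|\lambda|^{1/(2N)}$, which changes the norm monotonically. ∎

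**Lemma A.2.** *Let $u_0=h^{(J_0)}$ be produced by $J_0\ge1$ layers (1). Let $u_1,\dots,u_T$ be obtained from it by planar steps with coefficients bounded by $B$. Suppose that $|u_t(p)|\le M_0$ whenever $\|p\|_\infty\le T-t$. Then $2T$ further layers (1), with parameters bounded in terms of $B$ and $M_0$, produce $u_T(0)$ plus a known constant at the origin.*

*Proof.* First apply $T$ identity layers with zero bias. They leave $u_0$ unchanged and enlarge the domain to contain $[-T,T]^2$.

Put $o_0=0$. For $t\ge1$, put $o_t=0$ if step $t$ applies $\sigma$, and $o_t=M_0$ otherwise. Replace the step with filter $w$ and bias $b$ by the layer with the same filter and the bias $b+o_{t-1}\sum_qw(q)-o_t$. By induction, this layer equals $u_t+o_t$ wherever $\|p\|_\infty\le T-t$. ∎

The next lemma lets the markers play the role of a bias that depends on the position.

**Lemma A.3.** *Let $I,I'\subset\mathbb Z$ be finite, with $0\in I$ and $\gamma|I'|\le1/2$. Suppose that the differences $a'-a$, for $(a',a)\in I'\times I$, are distinct modulo $P$. For every matrix $\Gamma\in\mathbb R^{I'\times I}$, there are a filter $W$ supported in $(I'-I)\mathbf 1$ and a number $\theta$, both bounded by $3\sum|\Gamma_{a',a}|$, with the following property.*

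*Let $u=1$ on $P\mathbb Z^2$ and $0\le u\le\gamma$ elsewhere. Suppose that on $\{v_1\equiv v_2\pmod P\}$ the array $u$ vanishes outside $P\mathbb Z^2+I\mathbf 1$. Then*

$$
\sigma(W*u-\theta)(Pp+a'\mathbf 1)=\sigma\Big(\sum_{a\in I}\Gamma_{a',a}\,u(Pp+a\mathbf 1)\Big)\qquad(p\in\mathbb Z^2,\ a'\in I'),
$$

*and $\sigma(W*u-\theta)$ vanishes at all other points.*

*Proof.* Put $\theta=2\sum|\Gamma_{a',a}|$. Let $W((a'-a)\mathbf 1)=\Gamma_{a',a}$ for $a\ne0$, and $W(a'\mathbf 1)=\Gamma_{a',0}+\theta$.

At $Pp+a'\mathbf 1$, the tap indexed by $(a'',a)$ can contribute only if $a''-a\equiv a'-a_1\pmod P$ for some $a_1\in I$. This forces $a''=a'$. The convolution there is thus $\theta+\sum_a\Gamma_{a',a}u(Pp+a\mathbf 1)$.

At any other point, none of the $|I'|$ taps containing $\theta$ meets a marker. The convolution is then at most $\sum|\Gamma_{a',a}|+|I'|\gamma\theta\le\theta$. ∎

**Lemma A.4** (Siegel, 2023, Theorem 1 with $p=q=\infty$). *For $m,\nu,L\in\mathbb N$ and $g\in W^\nu_\infty([0,1]^m)$, there is a ReLU network of width $25m+31$ and depth $L$ that approximates $g$ uniformly within $C(m,\nu)\|g\|_{W^\nu_\infty}L^{-2\nu/m}$.*

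**Lemma A.5** (Warren's bound; see Bartlett et al., 2019). *If $F_1,\dots,F_s$ are polynomials of degree at most $r\ge1$ in $k\le s$ real variables, then the vector of indicators of $F_i>0$ takes at most $2(2ers/k)^k$ values. In particular, repeating polynomials gives the bound $(4ers)^k$ for every $s\ge1$.*
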